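# Offline Influence Maximization from Arbitrarily Correlated Cascades: The Optimal Ratio and the Limit of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline learning for combinatorial bandits promises a good action whenever the data cover one optimal action. For influence maximization with node-level feedback, the known guarantee requires the experimenter to seed all nodes independently. We remove this restriction. Our algorithm, discounted pessimism with rounding (DPR), runs in polynomial time on cascades logged under an arbitrary unknown seed distribution. In expectation it attains a $1-1/e-\epsilon$ fraction of the spread of every seed set whose cascade law is determined by the data and has no almost certain activations. Individual edge probabilities need not be identifiable.

We then show that the expectation cannot be replaced by high probability. Polynomially many cascades determine a near-optimal action with any desired confidence. Yet, unless NP = RP, no efficient learner on $V$ nodes attains even the ratio $V^{c-1}$ with probability $1-1/e+\epsilon$, for any fixed $c,\epsilon>0$. If the learner may use a fixed integer multiple $\lambda$ of the seed budget, the exact confidence threshold is $1-e^{-\lambda}$.

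## 1 Introduction

Liu et al. (2025) introduced offline learning for combinatorial multi-armed bandits. Their CLCB algorithm passes a lower confidence bound (LCB) for each base arm to an approximation oracle. It preserves the oracle's ratio with high probability, and needs the data to cover only the optimal action. When base arms are observed individually, the logging distribution is otherwise arbitrary.

Their hardest application, influence maximization (IM), is different. A log shows who became active and when, but not which neighbor was responsible. To recover individual edges, Liu et al. follow Chen et al. (2021) in assuming that nodes are seeded independently. The extended version of the latter paper leaves the relaxation of independence open. Appendix A discusses related work.

Independence excludes very informative data. Suppose that an expert always plays the optimal seed set, and that two of its seeds share many followers. The spread of this set is easy to estimate, but either seed could be responsible for every shared follower. All these edges then have LCB zero. Joint confidence sets retain the missing information. However, the worst-case spread over such sets is not submodular, so an IM oracle no longer applies. This raises two questions:

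*(1) Can an efficient learner compete with a covered action when the logged seeds are arbitrarily correlated? (2) Can it do so with high probability, as CLCB does?*

The first answer is yes, under a standard noise condition. The second is no, unless NP = RP.

**Algorithm Design:** DPR splits each edge into a certified part and an unattributed remainder. It values the remainders jointly through a concave program. Each remainder is discounted using an *upper* confidence bound, which keeps the program valid for every plausible network and nearly lossless at covered actions. The solution is then rounded without reference to the network.

**Theoretical Analysis:** DPR attains the ratio $1-1/e-\epsilon$ in expectation, with polynomial time and data (Theorem 1). Our conditions concern only the comparator. We show that its cascade generates the independence previously demanded of the experimenter, so that ambiguity is confined to edges leaving its seeds.

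**The Limit of Confidence:** High confidence is statistically cheap but computationally hard, and DPR reaches the exact threshold (Theorem 2). In PAC learning, confidence is boosted by repeating the learner and validating its outputs (Haussler et al., 1991). Here the outputs need not be covered, so they cannot be validated.

**Applications:** The guarantee applies to expert logs, to logs that merely span the comparator, and to the independent logs studied before.

## 2 Problem Setting

### 2.1 Independent Cascades with Node-level Feedback

**Base arms.** The learner knows a loopless digraph $(\mathcal V,\mathcal E)$ with $V$ nodes, $m\ge1$ edges, in-neighborhoods $N(v)$ and maximum in-degree $d$. Edge $(u,v)$ has an unknown probability $p_{uv}\in[0,1]$, and $p_v=(p_{uv})_{u\in N(v)}$. An unknown graph is handled by letting $\mathcal E$ contain all pairs. The *rate* of a probability $q$ is $\theta=-\ln(1-q)$. We pass freely between these two coordinates.

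**Cascades.** For $q\in[0,1]^{N(v)}$ and $A\subseteq\mathcal V$, write
$$s(A;q)=\prod_{u\in A\cap N(v)}(1-q_u).$$
A cascade is a sequence $S_0\subseteq S_1\subseteq\cdots$ of active sets. Let $A_0=S_0$ and $A_h=S_h\setminus S_{h-1}$, and let $\mathcal F_h$ be the history up to $S_h$. Given $\mathcal F_h$, each $v\notin S_h$ independently stays inactive with probability $s(A_h;p_v)$. Equivalently, each edge is independently *live* with probability $p_{uv}$, and $S_h$ consists of the nodes within $h$ live edges of $S_0$.

Node $v$ has a *trial* at step $h$ if $v\notin S_h$ and its *exposure* $A_h\cap N(v)$ is nonempty. Exposures are disjoint, so $v$ has at most $d$ trials in a cascade.

**Reward function.** An action is a set of at most $k$ seeds, where $k\ge 1$. Its spread $\sigma(S)=\sigma(S;p)$ is the expected final number of active nodes. This function is monotone and submodular (Kempe et al., 2003). Let $\mathrm{OPT}$ be the largest spread of an action, and let $\chi=\max_v\sigma(\{v\})\le\mathrm{OPT}$.

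### 2.2 Offline Data Collection and Performance Metric

The dataset consists of $n\ge3$ independent cascades. Their seed sets are drawn from an unknown distribution $\mathbb D$ on subsets of $\mathcal V$. As in Liu et al., logged seed sets may be infeasible. We compare the output $\hat S$ with an action $S$ through the approximate suboptimality gap $(1-1/e)\sigma(S)-\sigma(\hat S)$.

### 2.3 Data Coverage and Noise Conditions

Let $P^S$ and $P^{\mathbb D}$ be the laws of a cascade started from $S$ and from $\mathbb D$. The subscript $v,q$ means that $p_v$ is replaced by $q$. We use total variation distance and the Hellinger metric, given by $\mathrm{Hel}^2(P,Q)=1-\sum\sqrt{PQ}$. They satisfy $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$.

**Condition 1 (Cascade Coverage).** Action $S$ is covered with coefficient $C\ge1$ if, for all $v$ and all $q\in[0,1]^{N(v)}$,
$$\mathrm{TV}(P^S,P^S_{v,q})^2\le C\cdot\mathrm{Hel}^2(P^{\mathbb D},P^{\mathbb D}_{v,q}).$$

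**Condition 2 (Noise).** Action $S$ is $(\eta,\zeta)$-noisy, for $\eta\in(0,1]$ and $\zeta\in[0,1)$, if with probability at least $1-\zeta$ every trial in the cascade from $S$ has $s(A_h;p_v)\ge\eta$.

**Remark 1 (Intuition).** Condition 1 says that a change invisible in the logs is also invisible from $S$. It is a form of model-based single-policy coverage (Uehara and Sun, 2022), and Section 4 gives concrete sufficient conditions. Condition 2 holds with $\zeta=0$ if $\prod_{u\in N(v)}(1-p_{uv})\ge\eta$ for all $v$. This stronger assumption is customary for node-level feedback (Zhang et al., 2022, Assumption 1). Our bounds remain polynomial when $\eta$ is inverse polynomial.

## 3 DPR Algorithm and Theoretical Analysis

Set
$$\kappa=\frac1{2nV^3},\qquad \beta=2\ln\frac{2V}{\delta}+4d\ln\frac1\kappa+3,\qquad \phi(y)=\frac{1-e^{-y}}y,$$
with $\phi(0)=1$. The function $\phi$ is decreasing.

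Let $\ell_v(q)$ be the log-likelihood of the logged trials of $v$. A failed trial with exposure $A$ contributes $\ln s(A;q)$, and a successful one contributes $\ln(1-s(A;q))$. It is concave in the rates.

> **Algorithm 1 (DPR).** Input: the dataset, $k$ and $\delta\in(0,1)$.
>
> 1. For each $v$, let $K_v$ be the set of $q\in[\kappa,1-\kappa]^{N(v)}$ at which $\ell_v$ is within $\beta$ of its maximum on this box. View $K_v$ as a convex set of rate vectors.
> 2. For each edge, compute the LCB $\underline\theta_{uv}=\min_{\theta\in K_v}\theta_u$ and the width $w_{uv}=\max_{\theta\in K_v}\theta_u-\underline\theta_{uv}$.
> 3. For $R\subseteq\mathcal V$, put $w_{uR}=\sum_{v\in R:\,(u,v)\in\mathcal E}w_{uv}$ and
> $$L_R(x)=\sum_{u\in R}x_u+\sum_{v\in R}\ \min_{\theta\in K_v}\sum_{u\in N(v)\setminus R}\phi(w_{uR})\,x_u\,(\theta_u-\underline\theta_{uv}).$$
> 4. Let $R$ be the random set of nodes that reach a uniformly chosen root in a live-edge graph with rates $\underline\theta$. Define $\Phi(x)=V\,\mathbb E_R\min\{1,L_R(x)\}$.
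> 5. Find $\hat x$ maximizing $\Phi$ over $\{x\in[0,1]^{\mathcal V}:\sum_ux_u\le k\}$, up to error $1/(2n)$.
> 6. Return the set $\hat S$ obtained from $\hat x$ by randomized swap rounding.

The algorithm uses none of $C$, $\eta$, $\zeta$ or $\mathbb D$. The discount $\phi$ prevents a small fraction of a seed with a large unattributed rate from counting as a full activation.

**Theorem 1.** *DPR runs in time polynomial in $V$, $n$ and $\ln(1/\delta)$. With probability at least $1-\delta$ over the data and the computation of $\hat x$, the following holds simultaneously for all actions $S$ satisfying Conditions 1 and 2:*
$$(1-1/e)\,\sigma(S)-\mathbb E[\sigma(\hat S)\mid\hat x]\ \le\ \mathrm{Err}:=\frac{6\chi m\ln n}{\eta^2}\sqrt{\frac{C\beta}{n}}+\zeta V .$$
*On the same event, the exhaustive learner $\tilde S\in\arg\max_{|T|\le k}\min_{q\in\prod_vK_v}\sigma(T;q)$ satisfies $\sigma(S)-\sigma(\tilde S)\le\mathrm{Err}$.*

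*Proof Idea.* There are three steps.

1. The discount ensures that rounding any $x$ yields expected spread at least $(1-1/e)\Phi(x)$ in every plausible network.
2. Non-seed nodes become active independently given the past. Coverage of $S$ therefore gives accurate LCBs for the edges its cascade uses after the first step.
3. In the first step only the *total* rate from $S$ to each node is known. Since remainders are nonnegative, this total bounds every individual width. The discount then turns a total rate $a$ into essentially $\phi(a)a=1-e^{-a}$ or more, and $1-e^{-a}$ is the true activation probability.

Appendix B has the full proof. ∎

**Corollary 1.** *Suppose an optimal action satisfies Conditions 1 and 2 with $\zeta\le\epsilon/(2V)$. Then $n=\tilde O\big(Cm^2d/(\eta^4\epsilon^2)\big)$ cascades suffice for the following to hold on the event of Theorem 1, conditionally on $\hat x$.*

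1. *$\mathbb E\,\sigma(\hat S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}$.*
2. *For $\alpha\in(0,1)$, the union of $\lambda$ independent roundings has spread below $\alpha\,\mathrm{OPT}$ with probability at most $\big(\frac{1/e+\epsilon}{1-\alpha}\big)^\lambda$.*
3. *$\Pr[\sigma(\hat S)\le(1-1/e-2\epsilon)\,\mathrm{OPT}]\le\exp(-\epsilon^2\,\mathrm{OPT}/(8\chi))$.*

**Lower bound result.** Part 3 gives high confidence when every single node has small influence compared with the optimum. In general this is impossible. Call a learner *efficient* if, given the graph, $k$, $C$ and $\eta$, it uses time and cascades polynomial in $V$, $C$ and $1/\eta$.

**Theorem 2.** *Unless NP = RP, no efficient learner has either of the following guarantees, even on bipartite networks with $\zeta=0$.*

*(a) Fix an integer $\lambda\ge1$, $c\in(0,1)$ and $\delta<e^{-\lambda}$. Whenever an optimal action satisfies Conditions 1 and 2, the learner returns, with probability at least $1-\delta$, at most $\lambda k$ seeds with spread at least $V^{c-1}\,\mathrm{OPT}$.*

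*(b) Fix an integer $t\ge4$ and $\delta<e^{-t}$. Whenever all logged seed sets are feasible and an action $S$ satisfies Conditions 1 and 2 with $\eta=1/2$, the learner returns, with probability at least $1-\delta$, an action with spread at least $(3/t)\,\sigma(S)$.*

**Remark 2 (Discussion).** Corollary 1 gives a positive constant ratio at every confidence below $1-e^{-\lambda}$. Theorem 2(a) rules out even the ratio $V^{c-1}$ above that confidence. By Markov's inequality, it also shows that the ratio $1-1/e$ in expectation is optimal.

Part (b) shows that feasible logs and constant noise still do not give one constant ratio at all confidence levels. In its networks an optimal action is trivial to find once $p$ is known, and by Theorem 1 the data suffice to match $S$. The hardness therefore comes neither from planning nor from a shortage of samples.

## 4 Applications to Data Collection Schemes

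Proofs for this section are in Appendix D.

### 4.1 Logs with Triggering Probability Coverage

Regard each pair $(v,A)$ as a base arm, triggered when $v$ has a trial with exposure $A$. The following hypothesis is the infinity-norm coverage condition of Liu et al. for these exponentially many arms.

**Corollary 2.** *Suppose each pair $(v,A)$ is at most $C_\infty\ge1$ times as likely to be triggered under $S$ as under $\mathbb D$. Then Condition 1 holds with $C=8d^2C_\infty$.*

This includes every log in which $S$ is played with probability at least $1/C_\infty$.

### 4.2 Logs That Span the Comparator

Let $\Sigma_v^S$ and $\Sigma_v^{\mathbb D}$ be the expected sums of $\mathbf 1_A\mathbf 1_A^\top$ over the exposures $A$ in the trials of $v$, under $S$ and under $\mathbb D$.

**Corollary 3.** *Suppose that, under both $S$ and $\mathbb D$, almost surely every trial has $s(A_h;p_v)\ge\eta$. If $\Sigma_v^S\preceq C_2\Sigma_v^{\mathbb D}$ for all $v$, with $C_2\ge1$, then Condition 1 holds with*
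$$C=32\,d^2\,(1+d\ln(2/\eta))^2\,C_2/\eta^2 .$$

Here $S$ need never be logged, and the design matrices may be singular.

### 4.3 Independent Seeds

**Corollary 4.** *Suppose $\mathbb D$ is a product distribution. Suppose also that $\Pr_{\mathbb D}[u\in S_0]\in[\gamma,1-\gamma]$ and $\Pr_{\mathbb D}[v\notin S_1]\ge\eta_0$ for each edge $(u,v)$ whose tail $S$ can activate. Then Theorem 1 holds for $S$, without Conditions 1 and 2, with $\mathrm{Err}=4\chi m\sqrt{\beta/n}/(\gamma\eta_0)$.*

This is the setting of Liu et al., so the same algorithm also handles their case.

## 5 Conclusion and Future Directions

Covering one noisy action suffices for efficient offline influence maximization at the optimal ratio, however the logged seeds are correlated. The price is a sharp computational limit on confidence.

Two questions remain open. We do not know whether Condition 2 can be dropped, since deterministic activations can carry ambiguity beyond the first step. We have also not optimized the polynomial in the sample bound.

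---

# Appendix

Appendix A reviews related work. Appendices B, C and D prove the upper bound, the lower bound and the applications. Appendix E collects auxiliary lemmas.

## A Extended Related Works

**Optimization from samples.** Function values alone do not permit a constant approximation, even for coverage functions (Balkanski et al., 2017). Chen et al. (2020) obtain a constant for deterministic bipartite networks with negatively correlated samples. Chen et al. (2021) and Liu et al. (2025) treat general networks with independent seeds. In the online problem, Zhang et al. (2022) build joint confidence sets but assume an oracle that optimizes over both seeds and parameters. We know of no earlier polynomial-time guarantee for general networks and arbitrary seed distributions.

**Pessimism and robust optimization.** The exhaustive learner in Theorem 1 is standard pessimism (Jin et al., 2021; Uehara and Sun, 2022). Maximizing a minimum of submodular functions is inapproximable, by reductions from set cover (Krause et al., 2008; He and Kempe, 2016). Randomization restores the ratio $1-1/e$ for an explicit list of scenarios (R. Chen et al., 2017), or after discretizing a low-dimensional family (Kalimeris et al., 2019). Our confidence region has dimension $m$ and cannot be enumerated. Staib and Jegelka (2017) study continuous uncertainty for bipartite budget allocation.

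Theorem 2 builds on the set cover idea. Its additional step is to make all scenarios produce identical logs while keeping the unknown solution covered.

**Borrowed tools.** The concave likelihood is due to Netrapalli and Sanghavi (2012), and its Hellinger analysis is classical (van de Geer, 2000). Reverse reachable sets are due to Borgs et al. (2014). Rounding a concave coverage relaxation follows Ageev and Sviridenko (2004) and Karimi et al. (2017). Lemma 4 is a variant of the triggering probability modulated smoothness of Wang and Chen (2017).

## B Proof for the Upper Bound Result

### B.1 Confidence sets

Let $p^\circ$ be $p$ clipped to $[\kappa,1-\kappa]$, and let $\underline p$ be the probabilities with rates $\underline\theta$. Coupling the live edges gives, for every $T$,
$$|\sigma(T;p)-\sigma(T;p^\circ)|\le Vm\kappa\le\frac1{2n}.\tag{1}$$

**Lemma 1.** *With probability at least $1-\delta/2$, for every $v$ we have $p_v^\circ\in K_v$, and every $q\in K_v$ satisfies $\mathrm{Hel}^2(P^{\mathbb D},P^{\mathbb D}_{v,q})\le\beta/n$.*

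*Proof.* Write $D(q)=n\,\mathrm{Hel}^2(P^{\mathbb D},P^{\mathbb D}_{v,q})$. The probability of a cascade factors over nodes, so $\ell_v(q)-\ell_v(p_v)$ is the log-likelihood ratio of the whole dataset. Hence
$$\mathbb E\exp\big(\tfrac12(\ell_v(q)-\ell_v(p_v))\big)=(1-D(q)/n)^n\le e^{-D(q)}.\tag{2}$$

Suppose $q'_u\ge(1-\kappa)q_u$ and $1-q'_u\ge(1-\kappa)(1-q_u)$ for all $u$. Summing over live-edge graphs gives $P^{\mathbb D}_{v,q'}\ge(1-\kappa)^dP^{\mathbb D}_{v,q}$ pointwise. Since $2nd\kappa\le1$,
$$\ell_v(q')\ge\ell_v(q)-1,\qquad D(q')\le D(q)+\tfrac12.\tag{3}$$
This applies to $(q,q')=(p_v,p_v^\circ)$. It also applies, in both directions, to points of the box at $\ell_\infty$-distance at most $\kappa^2$.

The box has a $\kappa^2$-net with at most $\kappa^{-2d}$ points. Apply Markov's inequality to (2), take a union bound over all nodes and net points, and use (3). With probability at least $1-\delta/2$, all $v$ and all $q$ in the box satisfy
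$$\tfrac12(\ell_v(q)-\ell_v(p_v))+D(q)\le\ln(2V\kappa^{-2d}/\delta)+1=\tfrac12(\beta-1).$$
So the maximum of $\ell_v$ on the box is at most $\ell_v(p_v)+\beta-1\le\ell_v(p_v^\circ)+\beta$, which means $p_v^\circ\in K_v$. Every $q\in K_v$ has $\ell_v(q)\ge\ell_v(p_v^\circ)-\beta\ge\ell_v(p_v)-\beta-1$, and therefore $D(q)\le\beta$. ∎

We work on this event from now on. If $S$ satisfies Condition 1, then
$$\mathrm{TV}(P^S,P^S_{v,q})\le\xi:=\sqrt{C\beta/n}\qquad\text{for all }v\text{ and }q\in K_v.\tag{4}$$
Note that $\xi\ge1/n$.

### B.2 The relaxation is valid

Fix any $q\in\prod_vK_v$ and write its rates as $\underline\theta+\rho$, so that $0\le\rho\le w$. Its live-edge graph is the union of independent graphs $G_1$ and $G_2$ with rates $\underline\theta$ and $\rho$. Let $R$ be the set of nodes reaching a uniform root in $G_1$. Define $\rho_{uR}$ in the same way as $w_{uR}$, and put
$$b_u=1\quad(u\in R),\qquad b_u=1-e^{-\rho_{uR}}\quad(u\notin R).$$

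The root is reached from $T$ if $T$ meets $R$, or if $G_2$ has an edge from $T$ into $R$. Therefore
$$\sigma(T;q)\ \ge\ V\,\mathbb E_R\Big[1-\prod_{u\in T}(1-b_u)\Big]\ =\ \sigma(T;q^{T}),\tag{5}$$
where $q^T$ agrees with $q$ on edges leaving nodes of $T$, and with $\underline p$ elsewhere. The equality holds because a shortest path from $T$ visits $T$ only at its start.

Let $F(x)$ be the expected true spread of the set containing each $u$ independently with probability $x_u$.

**Lemma 2.** *For all $x\in[0,1]^{\mathcal V}$, $F(x)\ge(1-1/e)\Phi(x)-1/(2n)$.*

*Proof.* Take $q=p^\circ$. For $u\notin R$,
$$\phi(w_{uR})\,\rho_{uR}\le\phi(\rho_{uR})\,\rho_{uR}=b_u .$$
Evaluating each minimum in $L_R$ at $p_v^\circ$ thus gives $0\le L_R(x)\le\sum_ux_ub_u$. Averaged over the random set, the bracket in (5) equals
$$1-\prod_u(1-x_ub_u)\ \ge\ 1-e^{-L_R(x)}\ \ge\ (1-1/e)\min\{1,L_R(x)\}.$$
Now apply (1). ∎

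### B.3 The cascade isolates its own edges

Fix $S$ satisfying both conditions. In this subsection all cascades start from $S$ and use the true probabilities. Let $\tau^*$ be the first step at which some trial has failure probability below $\eta$. This is a stopping time, and $\Pr[\tau^*<\infty]\le\zeta$. Define
$$r_{uv}=\sum_{h\ge0}\Pr[u\in A_h,\ v\notin S_h,\ h<\tau^*]\le1 .$$

**Lemma 3.** *For every edge $(u,v)$ with $u\notin S$ and every $q\in K_v$,*
$$r_{uv}\,|p_{uv}-q_u|\le5\,\xi\ln n/\eta^2 .$$

*Proof.* Write $\Delta(A)=|s(A;p_v)-s(A;q)|$. For $u\notin B$ we have
$$s(B\cup\{u\};p_v)-s(B\cup\{u\};q)=(q_u-p_{uv})\,s(B;p_v)+(1-q_u)\big(s(B;p_v)-s(B;q)\big),$$
and so
$$s(B;p_v)\,|p_{uv}-q_u|\le\Delta(B\cup\{u\})+\Delta(B).\tag{6}$$

For $h\ge1$, set
$$\pi_h=\Pr[u\in A_h\mid\mathcal F_{h-1}],\quad \Delta_h=\mathbb I\{v\notin S_h\}\Delta(A_h),\quad \Delta'_h=\mathbb I\{v\notin S_h\}\Delta(A_h\setminus\{u\}).$$
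On the event $\{u\in A_h,\ v\notin S_h,\ h<\tau^*\}$ we have $\pi_h\le1-\eta$ and $s(A_h\setminus\{u\};p_v)\ge\eta$. By (6),
$$\eta\,r_{uv}|p_{uv}-q_u|\le\mathbb E\sum_h\mathbb I\{u\in A_h\}\Delta_h+\mathbb E\sum_h\mathbb I\{u\in A_h,\ \pi_h\le1-\eta\}\Delta'_h.\tag{7}$$
The first term is at most $2\xi$, by (4) and Lemma 6 applied at the activation time of $u$.

Given $\mathcal F_{h-1}$, the variable $\Delta'_h$ is independent of the event $u\in A_h$. It equals $\Delta_h$ when that event fails. Hence, whenever $0<\pi_h\le1-\eta$,
$$\mathbb E[\mathbb I\{u\in A_h\}\Delta'_h\mid\mathcal F_{h-1}]=\frac{\pi_h}{1-\pi_h}\,\mathbb E[\mathbb I\{u\notin S_h\}\Delta_h\mid\mathcal F_{h-1}].$$
The second term of (7) is therefore at most $\Gamma/\eta$, where $\Gamma=\mathbb E\sum_h\pi_h\mathbb I\{u\notin S_h\}\Delta_h$.

For $y\ge0$, let $\tau_y=\min\{h:\pi_1+\dots+\pi_h>y\}$. The set of $y$ with $\tau_y=h$ has length $\pi_h$, so
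$$\Gamma=\int_0^\infty\mathbb E\big[\mathbb I\{\tau_y<\infty,\ u\notin S_{\tau_y}\}\,\Delta_{\tau_y}\big]\,dy .$$
The integrand is at most $2\xi$ by Lemma 6. It is also at most $e^{-y}$, because $\mathbb I\{u\notin S_h\}e^{\pi_1+\dots+\pi_h}$ is a nonnegative supermartingale starting at 1. Splitting the integral at $\ln n$ gives $\Gamma\le2\xi\ln n+1/n\le3\xi\ln n$. Substituting into (7) proves the lemma. ∎

**Lemma 4.** *For every $p'\in[0,1]^{\mathcal E}$,*
$$\sigma(S;p)-\sigma(S;p')\le\zeta V+\chi\sum_{(u,v)\in\mathcal E}r_{uv}\,(p_{uv}-p'_{uv})_+ .$$

*Proof.* Couple the two live-edge graphs $G$ and $G'$ through independent uniform variables $U_e$. Call a node *lost* if $S$ reaches it in $G$ but not in $G'$. The event $\tau^*<\infty$ contributes at most $\zeta V$ lost nodes in expectation.

A shortest path in $G$ to a lost node contains an edge $(u,v)$ with $p'_{uv}<U_{uv}\le p_{uv}$. If $u\in A_h$, then $v$ and the rest of the path lie outside $S_h$. Let $Y_{h,v}$ count the nodes reachable from $v$ in $G-S_h$. When $\tau^*=\infty$, the number of lost nodes is at most
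$$\sum_h\sum_{(u,v)}\mathbb I\{u\in A_h,\ v\notin S_h,\ h<\tau^*\}\ \mathbb I\{p'_{uv}<U_{uv}\le p_{uv}\}\ Y_{h,v}.$$
The first indicator is $\mathcal F_h$-measurable. Given $\mathcal F_h$, the variables $U_e$ for edges with tails outside $S_{h-1}$ remain independent and uniform. The other two factors are thus conditionally independent, with means $(p_{uv}-p'_{uv})_+$ and at most $\chi$. ∎

### B.4 The discount is nearly lossless at a covered action

**Lemma 5.** *Both $\Phi(\mathbf 1_S)$ and $\min_{q\in\prod_vK_v}\sigma(S;q)$ are at least*
$$\sigma(S)-5\chi m\,\xi\ln n/\eta^2-\zeta V.$$

*Proof.* Let $\underline a_v$ and $\bar a_v$ be the minimum and maximum over $\theta\in K_v$ of
$$\sum_{u\in S\cap N(v)}(\theta_u-\underline\theta_{uv}).$$
Let $\underline a_R$ and $\bar a_R$ be their sums over $v\in R$. Put $\psi_R=1$ if $R$ meets $S$, and $\psi_R=\phi(\bar a_R)\,\underline a_R$ otherwise. Let $\Psi=V\,\mathbb E_R\psi_R$.

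*Both quantities are at least $\Psi$.* If $R$ meets $S$, then $L_R(\mathbf 1_S)\ge1$ and the bracket in (5) equals 1. Suppose $R\cap S=\emptyset$. Every term $\theta_u-\underline\theta_{uv}$ is nonnegative on $K_v$. For $u\in S$ we therefore have $w_{uv}\le\bar a_v$, and hence $w_{uR}\le\bar a_R$. It follows that $L_R(\mathbf 1_S)\ge\psi_R$. Moreover,
$$\psi_R\le\phi(\underline a_R)\,\underline a_R=1-e^{-\underline a_R}\le1 .$$
This gives $\Phi(\mathbf 1_S)\ge\Psi$. The bracket in (5) is at least $1-e^{-\underline a_R}$, so $\sigma(S;q)\ge\Psi$ as well.

*A lower bound on $\Psi$.* We always have $\Psi\ge|S|\ge\sigma(S)-m$. This suffices if $\xi>\eta/2$, so assume $\xi\le\eta/2$. For $R$ disjoint from $S$,
$$\psi_R=1-e^{-\bar a_R}-\phi(\bar a_R)(\bar a_R-\underline a_R)\ \ge\ 1-e^{-\bar a_R}-(\bar a_R-\underline a_R).$$
The bracket in (5) is at most $1-e^{-\bar a_R}$. With $p'=(p^\circ)^S$, the equality in (5) therefore gives
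$$\Psi\ge\sigma(S;p')-\sum_{v\notin S}V\Pr[v\in R]\,(\bar a_v-\underline a_v).\tag{8}$$
Here $V\Pr[v\in R]=\sigma(\{v\};\underline p)\le\chi+1/(2n)\le7\chi/6$, by (1).

Only out-neighbors of $S$ contribute to the sum in (8). Each such $v$ has a trial at step 0 with a nonrandom exposure. Since $\zeta<1$, its failure probability $s_0=s(S;p_v)$ is at least $\eta$. Applying (4) to the event $v\notin S_1$ gives $|s(S;q)-s_0|\le\xi$ for all $q\in K_v$. Thus
$$\bar a_v-\underline a_v\le\ln\frac{s_0+\xi}{s_0-\xi}\le\frac{4\xi}\eta .$$
The sum in (8) is therefore at most $\frac{14}3\chi\xi/\eta$ per edge with tail in $S$.

Finally, apply Lemma 4 to $p'$. An edge with tail in $S$ contributes at most $\chi\kappa\le\chi\xi/3$. Any other edge has $p'_{uv}=\underline p_{uv}$, a value attained in $K_v$. By Lemma 3 it contributes at most $5\chi\xi\ln n/\eta^2$. In total, every edge is charged at most $5\chi\xi\ln n/\eta^2$. ∎

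### B.5 Proofs of Theorem 1 and Corollary 1

**Running time.** The set $K_v$ is a superlevel set, a distance $\beta\ge3$ below the maximum, of an explicit concave function on a box. The partial derivatives of this function are bounded by $n/\kappa$, so $K_v$ contains a ball of inverse polynomial radius. The ellipsoid method therefore optimizes linear functions over $K_v$ to any inverse polynomial accuracy.

Each $L_R$ is a minimum of linear functions. Their coefficients lie in $[0,1]$, because $\phi(y)y\le1$. So $\min\{1,L_R\}$ is concave, takes values in $[0,1]$, and is 1-Lipschitz in $\ell_1$.

Apply Hoeffding's inequality on a net of $[0,1]^{\mathcal V}$ with $(nV)^{O(V)}$ points. An average over polynomially many samples of $R$ approximates $\Phi$ uniformly within $1/(8n)$, with probability at least $1-\delta/2$. Projected supergradient ascent maximizes this average within $1/(8n)$, with the inner minimizers supplying approximate supergradients. All quantities depend on $(\underline\theta,w)$ with polynomial Lipschitz constants, so numerical errors can be kept below a further $1/(8n)$. This implements line 5.

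**Approximation.** Lemmas 7 and 2 and the choice of $\hat x$ give
$$\mathbb E[\sigma(\hat S)\mid\hat x]\ge F(\hat x)\ge(1-1/e)\,\Phi(\mathbf 1_S)-1/n .$$
By Lemma 5 and $1/n\le\xi$, the right side is at least $(1-1/e)\sigma(S)-\mathrm{Err}$.

For the exhaustive learner, $\sigma(\tilde S;p^\circ)\ge\min_q\sigma(\tilde S;q)\ge\min_q\sigma(S;q)$. Now use Lemma 5 and (1). This proves Theorem 1.

**The corollary.** Since $1\le\chi\le\mathrm{OPT}$, the stated sample size makes $\mathrm{Err}\le\epsilon\,\mathrm{OPT}$. This gives part 1. Part 2 follows from monotonicity and Markov's inequality applied to $\mathrm{OPT}-\sigma(\hat S)\ge0$. Part 3 is Lemma 7 with $y=\epsilon\,\mathrm{OPT}$, since $(1-1/e-\epsilon)\,\mathrm{OPT}\le F(\hat x)\le\mathrm{OPT}$. ∎

## C Proof for the Lower Bound Result

We reduce from the gap problem of Lemma 8, with set family $\mathcal U$, universe $[M]$ and parameter $k_0$. We may assume that every element lies in some set. In a YES instance, let $\mathcal Y\subseteq\mathcal U$ be the promised partition.

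### C.1 The common reduction

Both parts use a family of bipartite networks indexed by a *scenario* $j$. There are source nodes and $Z$ *hidden targets*, and every source is an in-neighbor of every hidden target. In scenario $j$, these edges have probability $p_0$ if the source belongs to a set $H_j$, and probability 0 otherwise. Any other edges do not depend on $j$.

The logging distribution is uniform on an explicit family $\mathcal A$ of sets of sources. We will define an easily checked notion of a seed set *missing* a scenario, and a constant $\mu>\delta$, with four properties.

* **(P1)** $|D\cap H_j|=1$ for all $D\in\mathcal A$ and all $j$.
* **(P2)** In a YES instance, the comparator satisfies $\mathbf 1_S=\sum_{D\in\mathcal A}z_D\mathbf 1_D$ with $|z_D|\le k$. Every trial under $S$ or $\mathbb D$ fails with probability at least $\eta$.
* **(P3)** In a YES instance, an output that misses $j$ violates the claimed guarantee in scenario $j$.
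* **(P4)** In a NO instance, every set within the size limit misses at least a $\mu$ fraction of the scenarios.

By (P1), the law of the dataset is the same in all scenarios, and the reduction can sample from it. All trials occur at step 0. By (P2) and the Cauchy–Schwarz inequality, every vector $y$ satisfies
$$\langle y,\mathbf 1_S\rangle^2\le k^2|\mathcal A|^2\ \mathbb E_{D\sim\mathbb D}\langle y,\mathbf 1_D\rangle^2 .$$
Corollary 3 then shows that, in a YES instance, $S$ satisfies Conditions 1 and 2 in every scenario, with an explicit polynomial $C$.

Run the learner with these parameters, stopping it at its time bound. Accept if it outputs a set within the size limit that misses less than a $\mu$ fraction of the scenarios. By (P4), a NO instance is never accepted.

In a YES instance, count an invalid output as missing every scenario. By (P3), each scenario is missed with probability at most $\delta$. Markov's inequality gives acceptance probability at least $1-\delta/\mu$, a positive constant. This implies NP = RP. It remains to construct the networks.

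### C.2 Proof of Theorem 2(a)

Put $k=k_0$, and choose $\epsilon$ in Lemma 8 so that $\mu=e^{-\lambda}-\epsilon>\delta$. The sources are the sets $u\in\mathcal U$ and *fillers* $g_1,\dots,g_M$. For $j\in[M]$, let
$$H_j=\{u:j\in u\}\cup\{g_j\}.$$
Put $\eta=1/(Z+M)$ and $p_0=1-\eta$. For each $i\in[M]$, add one *public target*, with an edge of probability $1-\eta$ from each set containing $i$. Choose $Z$ polynomially large, so that $V\le2Z$ and $V^c>2(\lambda k+M)$.

The logged sets are
$$D_0=\{g_1,\dots,g_M\},\qquad D_u=\{u\}\cup\{g_i:i\notin u\}\quad(u\in\mathcal U).$$
A seed set misses $j$ if it is disjoint from $H_j$.

Property (P1) is immediate. For (P2), take $S=\mathcal Y$. Each element lies outside exactly $k-1$ sets of the partition, so
$$\mathbf 1_S=\sum_{u\in\mathcal Y}\mathbf 1_{D_u}-(k-1)\mathbf 1_{D_0}.$$
Under $S$ and under each logged set, every target has at most one seeded in-neighbor with positive probability. This gives the noise bound.

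The action $S$ is optimal in every scenario. Its spread is $k+(1-\eta)(Z+M)=k+Z+M-1$. An action whose sets cover $[M]$ is itself a partition and has the same spread. Any other action leaves a public target with no seeded in-neighbor, and so activates at most $Z+M-1$ non-seeds.

A set of at most $\lambda k$ seeds that misses $j$ has spread at most
$$\lambda k+M<V^c/2\le V^{c-1}Z\le V^{c-1}\,\mathrm{OPT}.$$
This is (P3). For (P4), replace each chosen filler $g_i$ by a set containing $i$. The scenarios that are not missed are then covered by at most $\lambda k$ sets, and Lemma 8 applies. ∎

### C.3 Proof of Theorem 2(b)

Choose $\epsilon$ so that $\mu=e^{-t}-\epsilon>\delta$. Put $k=tMk_0$, $p_0=1/(2t)$ and $Z=10tk$. There are no public targets. For $b,i\in[M]$, $u\in\mathcal U$ and $r\in[t]$, the sources are *candidates* $(b,u,r)$ and fillers $g_{b,i}$ and $f_b$. For the scenario $j=(b,i)$, let
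$$H_j=\{(b,u,r):i\in u,\ r\in[t]\}\cup\{g_{b,i},f_b\}.$$
A seed set misses $j$ if it contains no candidate in $H_j$. The logged sets are
$$\begin{aligned}
D_0&=\{f_1,\dots,f_M\},\\
D_b&=(D_0\setminus\{f_b\})\cup\{g_{b,i}:i\in[M]\},\\
D_{b,u,r}&=(D_b\setminus\{g_{b,i}:i\in u\})\cup\{(b,u,r)\}.
\end{aligned}$$
They satisfy (P1). They are feasible, since each has fewer than $2M\le k$ elements.

For (P2), take $S=\{(b,u,r):b\in[M],\ u\in\mathcal Y,\ r\in[t]\}$, which has size $k$. Then
$$\mathbf 1_S=\sum_{b,r}\Big[\sum_{u\in\mathcal Y}(\mathbf 1_{D_{b,u,r}}-\mathbf 1_{D_b})+\mathbf 1_{D_b}-\mathbf 1_{D_0}\Big]+t\,\mathbf 1_{D_0}.$$
The set $S$ meets each $H_j$ exactly $t$ times. All failure probabilities are therefore at least $(1-p_0)^t\ge1/2$.

We have $\sigma(S)\ge(1-e^{-1/2})Z>0.39Z$. An action that misses $j$ contains at most two nodes of $H_j$, so its spread is at most
$$k+2p_0Z=1.1\,Z/t<(3/t)\,\sigma(S).$$
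This is (P3).

For (P4), let $\nu_b$ be the number of chosen candidates with first index $b$. The average of the $\nu_b$ is at most $tk_0$. By Lemma 8 and convexity, the missed fraction is at least
$$\frac1M\sum_b\big(e^{-\nu_b/k_0}-\epsilon\big)\ge e^{-t}-\epsilon .$$
∎

## D Proofs for the Applications

Fix $v$ and $q$, and use the notation $\Delta(A)$ and $\Delta_h$ of Lemma 6. Node $v$ has at most $d$ trials, and the time of its $i$-th trial is a stopping time. Lemma 6 and the Cauchy–Schwarz inequality give
$$\mathrm{TV}(P^S,P^S_{v,q})^2\le d\,\mathbb E_S\sum_h\Delta_h^2,\qquad \mathbb E_{\mathbb D}\sum_h\Delta_h^2\le8d\,\mathrm{Hel}^2(P^{\mathbb D},P^{\mathbb D}_{v,q}).\tag{9}$$

*Proof of Corollary 2.* Each exposure occurs at most once in a cascade. Grouping trials by exposure gives $\mathbb E_S\sum_h\Delta_h^2\le C_\infty\,\mathbb E_{\mathbb D}\sum_h\Delta_h^2$. Apply (9). ∎

*Proof of Corollary 3.* Let $\Lambda=\ln(2/\eta)$. Obtain $\tilde q$ by capping each rate of $q$ at $\Lambda$, and define $\tilde\Delta$ accordingly.

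Consider an exposure $A$ that can occur in a trial under $S$ or $\mathbb D$. If $A$ contains a capped coordinate, then $s(A;q)\le s(A;\tilde q)\le s(A;p_v)/2$. Otherwise $s(A;q)=s(A;\tilde q)$. In both cases,
$$\tilde\Delta(A)\le\Delta(A)\le2\tilde\Delta(A).$$

Let $y(A)$ be the difference between the total rates of $A$ under $\tilde q$ and under $p_v$. It is linear in $\mathbf 1_A$, and $|y(A)|\le d\Lambda$. Using $1-e^{-|y|}\ge|y|/(1+|y|)$, we get
$$\frac{\eta\,|y(A)|}{1+d\Lambda}\le\tilde\Delta(A)\le|y(A)| .$$
With sums taken over the trials of $v$, the matrix inequality now gives
$$\mathbb E_S\sum\Delta^2\le4\,\mathbb E_S\sum y^2\le4C_2\,\mathbb E_{\mathbb D}\sum y^2\le\frac{4C_2(1+d\Lambda)^2}{\eta^2}\,\mathbb E_{\mathbb D}\sum\Delta^2 .$$
Apply (9). ∎

*Proof of Corollary 4.* Take an edge $(u,v)$ whose tail $S$ can activate, and let $q\in K_v$. Apply (6) with $B=S_0\setminus\{u\}$, where $S_0\sim\mathbb D$. Multiply by $\mathbb I\{v\notin S_0\}$ and take expectations. Since $u$ is seeded independently of $B$, Lemmas 6 and 1 give
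$$\eta_0\,|p_{uv}-q_u|\le\frac{\mathbb E_{\mathbb D}\Delta_0}\gamma\le\frac{2\sqrt{2\beta/n}}\gamma .$$

The proof of Lemma 4 remains valid with $\tau^*=\infty$ and $\zeta=0$. It yields
$$\sigma(S;\underline p)\ge\sigma(S)-\frac{2\sqrt2\,\chi m\sqrt{\beta/n}}{\gamma\eta_0}.$$
Both $\Phi(\mathbf 1_S)$ and $\min_{q\in\prod_vK_v}\sigma(S;q)$ are at least $\sigma(S;\underline p)$. Use this bound in place of Lemma 5 in Appendix B.5. ∎

## E Auxiliary Lemmas

**Lemma 6 (Trials and cascade laws).** *Let $P$ and $Q$ be cascade laws with the same seed distribution, where $P$ uses $p$ and $Q$ replaces $p_v$ by $q$. Put $\Delta(A)=|s(A;p_v)-s(A;q)|$, $\Delta_h=\mathbb I\{v\notin S_h\}\Delta(A_h)$ and $\Delta_\infty=0$. Then $\mathrm{TV}(P,Q)\le\mathbb E_P\sum_h\Delta_h$. Moreover, every stopping time $\tau$ satisfies*
$$\mathbb E_P\Delta_\tau\le2\,\mathrm{TV}(P,Q),\qquad\mathbb E_P\Delta_\tau^2\le8\,\mathrm{Hel}^2(P,Q).$$

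*Proof.* The first bound follows by coupling the two cascades step by step until they differ.

For the others, let $X=(S_0,\dots,S_\tau)$, with a dummy value if $\tau=\infty$. Let $Y=\mathbb I\{\tau<\infty,\ v\in S_{\tau+1}\}$. The diffusion rule defines the kernel $Q_{Y|X}$ for every $X$. For either metric, the triangle and data processing inequalities give
$$\mathrm{dist}(P_XP_{Y|X},P_XQ_{Y|X})\le\mathrm{dist}(P_{XY},Q_{XY})+\mathrm{dist}(Q_X,P_X)\le2\,\mathrm{dist}(P,Q).$$
For total variation, the left side equals $\mathbb E_P\Delta_\tau$. For the Hellinger metric, its square is at least $\mathbb E_P\Delta_\tau^2/2$. ∎

**Lemma 7 (Chekuri et al., 2009, Theorem 1.4, rescaled).** *Given $x\in[0,1]^{\mathcal V}$ with $\sum_ux_u\le k$, randomized swap rounding returns in polynomial time a set $T$ with $|T|\le k$, without access to the objective. Let $f$ be nonnegative, monotone and submodular, with marginal values at most $\chi$ and multilinear extension $F$. Then $\mathbb Ef(T)\ge F(x)$, and for $y>0$,*
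$$\Pr[f(T)\le F(x)-y]\le\exp\big(-y^2/(8\chi F(x))\big).$$

**Lemma 8 (Feige, 1998; in this form, Ezra et al., 2023, Proposition 3.2).** *Fix $\epsilon\in(0,1/e)$. Given $k_0$ and a family $\mathcal U$ of subsets of $[M]$, each of size $M/k_0$, it is NP-hard to distinguish the following cases.*

* *YES: some $k_0$ sets partition $[M]$.*
* *NO: for every $\nu$, any $\nu$ sets leave at least $(e^{-\nu/k_0}-\epsilon)M$ elements uncovered.*

The cited proposition gives the NO case for $\nu/k_0$ up to any fixed constant. Taking that constant to be $\ln(1/\epsilon)$ gives the form above, because the bound is vacuous for larger $\nu$.
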